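# Optimal Networks for ChronoSync: Doubly Logarithmic Clock Skew under a Degree Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks how to connect the agents of the ChronoSync protocol of Zegers and Phillips when each agent may have at most $d$ neighbors. The cost is the largest long-run difference between any two software clocks under drift perturbations bounded by $\delta$. We keep their model, with unit edge weights and instantaneous asynchronous broadcasts. The estimator gains and the shortest broadcast gap are fixed, and the product of the coupling gain, $d$, and the longest gap is at most a constant below one. For $d\ge4$, the least cost among networks with at least $N$ agents has order $\delta\ln(2+\log_dN)$. The lower bound holds for every connected graph and every broadcast schedule, and butterfly networks attain it. At fixed degree, Ramanujan graphs of logarithmic girth cost at least a multiple of $\delta\sqrt{\ln N}$, although their Fiedler value is asymptotically optimal. These results follow from a characterization, up to constants, of the cost of each graph by the total-variation length of its heat flow.

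## I. Introduction

### A. Motivation

ChronoSync [1] synchronizes software clocks by combining a local drift estimator with a consensus law fed by intermittent broadcasts. Persistent perturbations prevent exact agreement, so its performance is measured by a tolerance. The tolerance certified in [1] is a perturbation bound of order $\delta\sqrt N$ multiplied by constants that come from a matrix inequality. That certificate does not say how the true tolerance depends on the network.

A designer can often choose the links, but can give each agent only a few. Which network should be built, and how small can the tolerance be? The usual advice for consensus is to maximize the Fiedler value. We show that following it can give an exponentially larger tolerance than necessary.

### B. Literature Review

Xiao, Shi, and Ren [2] give sampling conditions under which consensus with asynchronous broadcasts converges, together with Euclidean error bounds. Frasca, Carli, Fagnani, and Zampieri [3] study average-preserving consensus with quantized messages, which is a synchronous instance of equation (5) below. They relate the error to the spectrum and examine its growth with $N$ in examples. The local divergence of Rabani, Sinclair, and Wanka [4] plays a similar role for errors injected on edges. Work on topology design for convergence speed has favored Ramanujan graphs [5] and directed de Bruijn graphs [6]. To our knowledge, the optimal worst-agent error over all graphs of a given degree has not been determined, even for synchronous updates.

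Lower bounds for arbitrary synchronization algorithms, such as [7], rely on uncertain message delays. The model in [1] has no delays, and it integrates its estimators in the common reference time. Our results concern that model and that protocol.

### C. Contribution

Let $\Theta(\mathcal G)$ be the largest $\ell^1$ length of a heat-flow trajectory started at a node of $\mathcal G$. We prove three results.

1. Under the sampling condition in Assumption 1, the tolerance is comparable to $\delta\,\Theta(\mathcal G)$ for every connected graph and every schedule (Theorem 1).
2. Every connected graph with $N$ nodes and degrees at most $d$ has $\Theta(\mathcal G)\ge c\ln(2+\log_dN)$ (Theorem 2).
3. For $d\ge4$, butterfly networks attain this order (Theorem 3 and Corollary 1).

The main step is Theorem 2. It uses time reversal to find a single node whose heat flow spends an appreciable time at each of about $\ln\log_dN$ spatial scales. Classical tools are credited where they enter. The constants are not optimized.

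## II. Preliminaries

### A. Notation

The all-ones vector is $1_N$, and $\chi_x$ is the coordinate vector of node $x$. For vectors, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the usual norms. For scalar functions of time, $\|\cdot\|$ is the norm of $L^2(0,\infty)$. The Poisson weights are $\kappa_n(t):=\exp(-t)t^n/n!$. The letters $c,C$ denote positive constants that may change between occurrences. They depend at most on the number $\gamma$ in Assumption 1.

### B. Graphs

Let $\mathcal G=(\mathcal V,\mathcal E)$ be simple, undirected, and connected, with $N\ge2$ nodes, Laplacian $\mathsf L$, and degrees at most $d$, where $d\ge2$. Put
$$L:=\mathsf L/d,\qquad P:=I-L,\qquad H_t:=\exp(-tL)=\sum_{n\ge0}\kappa_n(t)P^n .$$
The matrices $P$ and $H_t$ are symmetric and stochastic. The *heat length* of $\mathcal G$ is
$$\Theta=\Theta(\mathcal G):=\max_{x\in\mathcal V}\int_0^\infty\|LH_t\chi_x\|_1\,dt .$$
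It is finite, and it does not change when $L$ is rescaled.

**Lemma 1.** One has $\Theta\ge1$. For every $f\in\mathbb R^N$, the function $t\mapsto\|LH_tf\|_1$ is nonincreasing, its integral is at most $\Theta\|f\|_1$, and
$$\|LH_tf\|_1\le\min\{\Theta/t,\ t^{-1/2}\}\,\|f\|_1.\qquad\triangle$$

*Proof.* The curve $H_t\chi_x$ runs from $\chi_x$ to $1_N/N$, and these are at distance $2-2/N\ge1$. Monotonicity holds because $H_t$ is an $\ell^1$ contraction commuting with $L$. The integral bound follows from the triangle inequality, and with monotonicity it gives the bound $\Theta/t$. Finally, $\sum_n|\dot\kappa_n(t)|=\sum_n\kappa_n(t)|n-t|/t\le t^{-1/2}$. ∎

## III. Problem Formulation

In ChronoSync, agent $p$ has a hardware clock $\theta_p$, a software clock $\vartheta_p$, and an unknown constant drift $a_p$. With positive gains $k_u,k_a,k_\theta$, neighbor set $\mathcal N_p$, and desired drift $a^\star$, the dynamics are
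$$
\begin{aligned}
\dot\theta_p&=a_p+\omega_p,\qquad \dot{\hat a}_p=k_a(\theta_p-\hat\theta_p),\qquad \dot{\hat\theta}_p=\hat a_p+k_\theta(\theta_p-\hat\theta_p),\\
\dot\vartheta_p&=a_p+\omega_p+a^\star-\hat a_p+k_u\sum_{q\in\mathcal N_p}(\hat\vartheta_q-\hat\vartheta_p).
\end{aligned}\tag{1}
$$
The perturbation $\omega_p$ is measurable, with $|\omega_p|\le\delta$. The variable $\hat\vartheta_p$ grows at rate $a^\star$ and is reset to $\vartheta_p$ whenever agent $p$ broadcasts.

The timers of [1] generate broadcast times $t_1^p<t_2^p<\cdots$. With $t_0^p:=0$, they satisfy
$$0<h_1\le t_{k+1}^p-t_k^p\le h_2 \tag{2}$$
for some constants $h_1,h_2$. We call any family $\mathcal S=(t_k^p)$ satisfying (2) a *schedule*. As in the flow map of [1], the schedule and the clock perturbation vary independently.

**Assumption 1.** There is a constant $\gamma<1$ such that $k_u\,d\,h_2\le\gamma$. △

**Definition 1.** The *tolerance* is
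$$\nu(\mathcal G,\mathcal S):=\sup\ \limsup_{t\to\infty}\ \max_{p,q\in\mathcal V}|\vartheta_p(t)-\vartheta_q(t)|,$$
where the supremum is over all initial conditions and perturbations. △

The maximum is over all pairs of agents, as in the first design objective of [1]. Our goal is to minimize $\nu$ over graphs with degrees at most $d$ and at least a prescribed number of nodes.

## IV. Hybrid System Development

Let $\tilde a:=a-\hat a$ and $w:=\theta-\hat\theta-(k_\theta/k_a)\tilde a$. Then (1) gives
$$\dot w=\tilde a+\omega,\qquad \dot{\tilde a}=-k_\theta\tilde a-k_aw. \tag{3}$$
Let $g_2$ be the $L^1$ norm of the impulse response of the stable transfer function $(s+k_\theta)/(s^2+k_\theta s+k_a)$. Also let $g_1:=(2/h_1+k_a/k_\theta)^{-1}$. By (3),
$$\limsup_{t\to\infty}\|w(t)\|_\infty\le g_2\delta. \tag{4}$$

Conversely, any values in $[-g_1\delta,g_1\delta]$ can be prescribed for the samples $w_p(t_k^p)$, $k\ge1$. To see this, start from $w=\tilde a=0$ and interpolate the samples linearly. Define $\tilde a$ by the second equation in (3), and put $\omega:=\dot w-\tilde a$. Then $|\dot w_p|\le2g_1\delta/h_1$ and $|\tilde a_p|\le k_ag_1\delta/k_\theta$, so $|\omega_p|\le\delta$.

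A bar denotes the zero-order hold: $\bar v_p(t):=v_p(t_k^p)$ for $t\in[t_k^p,t_{k+1}^p)$. Put
$$y:=\vartheta-a^\star t1_N-w,\qquad \psi:=\hat\vartheta-a^\star t1_N-\bar y .$$
Then $\psi=\bar w$ once every agent has broadcast, and from the start if $\hat\vartheta(0)=\vartheta(0)$. From now on, time is measured in units of $1/(k_ud)$. Equations (1) and (3) become
$$\dot y=-L(\bar y+\psi), \tag{5}$$
and all broadcast gaps are at most $\gamma$.

A *$\gamma$-schedule* assigns to each node an increasing, unbounded sequence that starts at $0$ and has gaps at most $\gamma$. No lower bound on the gaps is required. The *free solution from $f$* solves
$$\dot v=-L\bar v,\qquad v(0)=f.$$
Its hold error $e:=v-\bar v$ satisfies
$$\int_0^t\|e\|_1\le\int_0^t\|\dot v\|_1,\qquad Lv=Le-\dot v,\qquad v(t)=H_tf+\int_0^tLH_{t-s}e(s)\,ds. \tag{6}$$
For a horizon $T$, let $\Lambda(f)$ be the supremum of $\int_0^T\|\dot v\|_1$ over all $\gamma$-schedules. Let $\Lambda^*:=1+\max_x\Lambda(\chi_x)$.

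**Lemma 2.** A free solution from $\chi_x$ is a probability vector at all times. The map $\Lambda$ is a finite seminorm that vanishes on $1_N$. For every free solution and every $s\ge0$,
$$\int_s^{s+T}\|\dot v\|_1\le\Lambda(v(s))+2\Lambda^*\|e(s)\|_1.\qquad\triangle \tag{7}$$

*Proof.* The sum of the coordinates is conserved. Between broadcasts of $p$,
$$v_p(t)=(1-(t-t_k^p))\,v_p(t_k^p)+\int_{t_k^p}^t(P\bar v)_p ,$$
so nonnegativity is preserved. The claims about $\Lambda$ follow by linearity.

For (7), insert $s$ into the sequence of every node. With the new hold, $v$ solves $\dot v=-L\bar v+\varphi$ after time $s$. Here $\varphi$ is $L$ applied to the vector whose $p$th entry is $e_p(s)$ until the next broadcast of $p$, and zero afterwards. Thus $\int\|\varphi\|_1\le2\|e(s)\|_1$.

A unit impulse at node $p$ remains there until the next broadcast of $p$. It then evolves as a free solution from $\chi_p$. Its variation up to time $s+T$, including the impulse, is therefore at most $\Lambda^*$. Superposition gives (7). ∎

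The adjoint of (5) is the same protocol run on the reversed schedule.

**Lemma 3.** Fix $T>0$. Let $v$ be the free solution from $\chi_x$ on $[0,T]$ in which node $p$ samples at $0$ and at the times $T-t_k^p\ge0$. Then
$$y_x(T)=v(T)^\top y(0)+\int_0^T\dot v(s)^\top\psi(T-s)\,ds.\qquad\triangle \tag{8}$$

*Proof.* Summation by parts over the sampling intervals of each node gives
$$v(0)^\top y(T)-v(T)^\top y(0)=\int_0^T\big[\bar v(T-t)^\top\dot y(t)-\dot v(T-t)^\top\bar y(t)\big]dt .$$
Substitute (5) and $\dot v=-L\bar v$. The terms containing $\bar y$ cancel because $L$ is symmetric. ∎

## V. Tolerance Analysis

### A. Comparison with the Heat Flow

We first estimate a single sampled node. We then expand a solution over walks in $\mathcal G$, so that each walk becomes a cascade of such nodes.

**Lemma 4.** Let $i,\phi$ be bounded, exponentially decaying scalar functions. Suppose
$$\dot z=i-j,\qquad j=\bar z+\phi,\qquad z(0)=0,$$
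with sampling gaps at most $\gamma$. Then $z$ and $j$ decay exponentially. Moreover, with $\varepsilon:=(1-\gamma)/2$ and $s(t):=t-n$ for any real $n$,
$$\|j\|^2+\varepsilon\|\dot z\|^2\le\|i\|^2+C\|\phi\|^2, \tag{9}$$
$$\|(s-1)j\|^2+\varepsilon\|s\dot z\|^2\le\|si\|^2+C\big(\|i\|^2+\|\phi\|^2+\|s\phi\|^2\big).\qquad\triangle \tag{10}$$

*Proof.* Solving interval by interval gives
$$z(t)=\int_0^tk(t,r)(i-\phi)(r)\,dr,\qquad 0\le k(t,r)\le\min\{1,\exp(1+r-t)\}. \tag{11}$$
This proves the decay.

Let $e:=z-\bar z$. On a sampling interval $I$, Cauchy–Schwarz gives $\sup_Ie^2\le\gamma\int_I\dot z^2$. Hence $\int_I2e\dot z\le\gamma\int_I\dot z^2$. Since $s$ varies by at most one on $I$, we also have $s^2-\min_Is^2\le2|s|$ there. Consequently,
$$\|e\|\le\|\dot z\|,\qquad\|se\|\le\|s\dot z\|+\|\dot z\|,\qquad\int2s^2e\dot z\le\gamma\|s\dot z\|^2+4\|s\dot z\|\|\dot z\|. \tag{12}$$

Using $j=z-e+\phi$ and $\int z\dot z=0$, we get
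$$\|i\|^2-\|j\|^2=\int(\dot z^2-2e\dot z+2\phi\dot z)\ge(1-\gamma)\|\dot z\|^2-2\|\phi\|\|\dot z\| .$$
Young's inequality yields (9).

Similarly, $\int2s^2z\dot z=-\int2sz^2$ gives
$$\|si\|^2-\|(s-1)j\|^2=\int\big[s^2(\dot z^2-2e\dot z+2\phi\dot z)+2s(\phi-e)(j+z)-j^2\big].$$
Let $A:=\|i\|+\|\phi\|+\|s\phi\|$. By (9) and (12), the norms $\|j\|$, $\|\dot z\|$, and $\|z\|$ are at most $CA$. The right-hand side is therefore at least $(1-\gamma)\|s\dot z\|^2-CA\|s\dot z\|-CA^2$. This proves (10). ∎

**Lemma 5.** For every $\ell\ge1$, every free solution from $f$ satisfies
$$\int_0^\ell\|\dot v\|_1\le C\min\{\sqrt\ell\,\|f\|_1,\ \ell\,\|Lf\|_1\}.\qquad\triangle$$

*Proof.* Given a sequence of nodes $x_0,x_1,\dots$, consider the cascade
$$\dot z_n=j_{n-1}-j_n,\qquad j_n=\bar z_n+\phi_n,\qquad j_{-1}=0,$$
in which stage $n$ uses the sampling times of $x_n$. We use two versions.

- **(A)** All $\phi_n$ vanish, $z_0(0)=1$, and $z_n(0)=0$ for $n\ge1$. Set $g:=f$ and $\alpha:=1/2$.
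- **(B)** All $z_n(0)$ vanish, and $\phi_n(t)$ is the integral of $\kappa_n$ from the latest sampling time of $x_n$ to $t$. Set $g:=Lf$ and $\alpha:=1$.

We claim that, uniformly in the sequence of nodes,
$$\sum_{n\ge0}\int_0^\ell|\dot z_n|\le C\ell^\alpha . \tag{13}$$

In case (A), we use Nash's argument [8]. One has $0\le j_0\le\min\{1,\exp(1-t)\}$, and every $j_n$ is nonnegative with integral one. By (9), the numbers $E_n:=\|j_n\|^2\le1$ are nonincreasing. For $n\ge1$,
$$E_n^2\le\sup z_n^2\le2\|z_n\|\|\dot z_n\|,\qquad \|z_n\|\le\|j_n\|+\|\dot z_n\|\le3\sqrt{E_{n-1}} .$$
Thus (9) gives $E_n^4\le CE_{n-1}(E_{n-1}-E_n)$. If $E_n\ge E_{n-1}/2$, this implies $E_n^{-2}-E_{n-1}^{-2}\ge c$. Otherwise the same difference is at least $3$. Hence $E_n\le C(n+1)^{-1/2}$. Summing (9) and (10) gives, for $m\ge1$,
$$\sum_{n\ge m}\|\dot z_n\|^2\le Cm^{-1/2},\qquad\sum_{1\le n<2m}\|(t-n)\dot z_n\|^2\le Cm^{1/2}.$$

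In case (B), the gamma integral gives $\|\kappa_n\|^2\le C(n+1)^{-1/2}$ and $\|(t-n)\kappa_n\|^2\le C(n+1)^{1/2}$. Since $\phi_n$ is the hold error of a primitive of $\kappa_n$, it obeys the same bounds by (12). Summing (9) gives $\|j_n\|^2\le C(n+1)^{1/2}$. Together with (10), we obtain
$$\sum_{n<2m}\|\dot z_n\|^2\le Cm^{1/2},\qquad\sum_{n<2m}\|(t-n)\dot z_n\|^2\le Cm^{3/2}.$$

In both cases,
$$\sum_{m\le n<2m}\int_0^\infty\big(m+(t-n)^2\big)\dot z_n^2\,dt\le Cm^{2\alpha-1/2}.$$
The reciprocal weights have total integral at most $\pi\sqrt m$. By Cauchy–Schwarz, this block of stages contributes at most $Cm^\alpha$ to (13). Stage $0$ contributes at most $C\sqrt\ell$. Summing over dyadic blocks handles all $n\le8\ell$.

For the remaining stages, (11) and induction give $|j_n(t)|\le t^n/n!$ in case (A) and $|j_n(t)|\le2t^{n+1}/n!$ in case (B). These stages contribute at most $C$, which proves (13).

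Finally, define
$$Z_p:=\sum_{n\ge0}\ \sum_{x_0,\dots,x_n:\ x_n=p}g_{x_0}P_{x_0x_1}\cdots P_{x_{n-1}x_n}\,z_n ,$$
where $z_n$ depends only on $x_0,\dots,x_n$. The factorial bounds justify termwise differentiation. Since $P$ is stochastic, (13) gives $\int_0^\ell\|\dot Z\|_1\le C\ell^\alpha\|g\|_1$.

In case (A), $Z=v$. In case (B), write $h(t):=H_tf$, so that $-\dot h=\sum_n\kappa_nP^nLf$. Then $\dot Z=-L(\bar Z+\bar h-h)$ and $Z(0)=0$, so $Z=v-h$. The bound $\|\dot h\|_1\le\|Lf\|_1$ completes the proof. ∎

**Lemma 6.** For every horizon, $\Lambda^*\le C\Theta$. Conversely, there are a node $x$ and a time $T_0$, independent of the $\gamma$-schedule, such that the free solution from $\chi_x$ satisfies $\int_0^{T_0}\|\dot v\|_1\ge\Theta/2060$. △

*Proof.* Let $\ell\ge1$. By (6) and Lemmas 1 and 5, the average of $\|v(s)-H_sf\|_1+\|e(s)\|_1$ over $s\in[\ell,2\ell]$ is at most $C\Theta\|Lf\|_1$. Averaging (7) over this interval gives
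$$\Lambda(f)\le C(\ell+\Theta\Lambda^*)\|Lf\|_1+B(\ell),\qquad B(t):=\sup_{s\ge t}\Lambda(H_sf). \tag{14}$$
For $t\ge1$, apply (14) with $\ell=t$ to each $H_sf$ with $s\ge t$. This yields
$$B(t)\le C(t+\Theta\Lambda^*)\|LH_tf\|_1+B(2t).$$
Since $H_tf$ tends to a constant vector, $B(t)\to0$. Lemma 1 also gives $\sum_{k\ge0}2^k\ell\|LH_{2^k\ell}f\|_1\le2\Theta\|f\|_1$. Iterating, we find
$$\Lambda(f)\le C(\ell+\Theta\Lambda^*)\big(\|Lf\|_1+\Theta\|f\|_1/\ell\big). \tag{15}$$

Now let $v$ start from a coordinate vector, so that $\|v(s)\|_1=1$. By Lemma 5 and (6), the average of $\|Lv(s)\|_1+\|e(s)\|_1$ over $[0,\ell]$ is at most $C/\sqrt\ell$. Average (7) over $[0,\ell]$ and apply (15) to $v(s)$. The result is
$$\Lambda^*\le C\sqrt\ell+C(\ell+\Theta\Lambda^*)\big(\ell^{-1/2}+\Theta/\ell\big).$$
For $\ell=R^2\Theta^2$ with $R\ge1$, this gives $\Lambda^*\le CR\Theta+C\Lambda^*/R$. Since $\Lambda^*$ is finite, a large constant $R$ proves the first claim.

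For the converse, let $x$ attain the maximum defining $\Theta$, and put $\ell:=\Theta^2/128$. By Lemma 1, $\int_0^{2\ell}\|LH_t\chi_x\|_1\,dt\le\Theta/4$. Choose $T_0>\ell$ so that the integral over $[2T_0,\infty)$ is also at most $\Theta/4$. Let $V:=\int_0^{T_0}\|\dot v\|_1$.

Apply $LH_t$ to the last identity in (6). Since $L^2H_t=(LH_{t/2})^2$, Lemma 1 gives
$$\|LH_{2t}\chi_x\|_1\le\|Lv(t)\|_1+4\Theta^2V/t^2\qquad(0<t\le T_0).$$
Integrating over $[\ell,T_0]$ and using (6), we obtain $\Theta/4\le3V+512V$. ∎

**Theorem 1.** Under Assumption 1, every connected graph with degrees at most $d$ and every schedule satisfy
$$c\,g_1\delta\,\Theta(\mathcal G)\le\nu(\mathcal G,\mathcal S)\le C\,g_2\delta\,\Theta(\mathcal G).$$
Here $c$ is absolute and $C$ depends only on $\gamma$. △

*Proof.* *Upper bound.* Let $v$ be as in Lemma 3, with $T$ large. By Lemma 5 and (6), there is an $s\le T/2$ with $\|Lv(s)\|_1+\|e(s)\|_1\le C/\sqrt T$. Since $\mathcal G$ is connected, $v(s)\to1_N/N$ as $T\to\infty$. Lemmas 2 and 6 then give $\int_{T/2}^T\|\dot v\|_1\to0$ and $v(T)\to1_N/N$.

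The input $\psi$ is bounded, so (4), (8), and Lemma 6 imply
$$\limsup_{T\to\infty}\big|y_x(T)-1_N^\top y(0)/N\big|\le Cg_2\delta\,\Theta$$
for every $x$. Adding $w$ and using $\Theta\ge1$ proves the upper bound.

*Lower bound.* Start from $\vartheta=\hat\vartheta=w=\tilde a=0$, and prescribe the samples of $w$ as described after (4). Take $x$ and $T_0$ from Lemma 6. Let $T>T_0+1$ be a broadcast time of $x$. By (8), $y_x(T)$ is a linear function of the samples. Its coefficients are the increments of the coordinates $v_p$ over their own sampling intervals.

Let $V'$ be the sum of the absolute increments over the sampling intervals contained in $[0,T_0+\gamma]$. On any sampling interval $I$ of node $p$,
$$\int_I|\dot v_p|\le\Big|\int_I\dot v_p\Big|+\operatorname{osc}_I\dot v_p .$$
The jumps of $\dot v=-L\bar v$ up to time $T_0+\gamma$ have total $\ell^1$ norm at most $2V'$. Summing over the intervals that meet $[0,T_0]$ gives $3V'\ge\Theta/2060$.

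Since $1_N^\top y=0$, the deviation of clock $x$ from the mean is
$$\vartheta_x(T)-1_N^\top\vartheta(T)/N=y_x(T)+w_x(T)-1_N^\top w(T)/N .$$
The last two terms have absolute coefficient sum at most $2$, and the sample $w_x(T)$ has coefficient $1-1/N$. Hence the samples taken in $[T-T_0-1,T+1]$ have absolute coefficient sum at least $\max\{1/2,V'-2\}\ge c\Theta$.

Whatever the earlier samples are, we can choose these samples in $\{\pm g_1\delta\}$ so that the deviation has magnitude at least $cg_1\delta\Theta$. Repeating this on infinitely many disjoint time windows proves the claim. ∎

### B. A Lower Bound for Every Network

All constants in this subsection are absolute. Let $X_0,X_1,\dots$ be the Markov chain with symmetric transition matrix $Q:=I-L/2$. Define
$$M(x,y):=\sup_{n\ge0}Q^n(x,y),\qquad F:=\max_x\sum_yM(x,y),\qquad\rho:=-\ln M .$$
The vectors $Q^n\chi_x$ are the samples of a free solution whose gaps all equal $1/2$. Lemma 6 with $\gamma=1/2$ therefore gives
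$$1\le F\le C\Theta. \tag{16}$$

The function $\rho$ is a variant of the Green metric [9]. It is symmetric and vanishes on the diagonal. It satisfies the triangle inequality because $Q^{m+n}(x,z)\ge Q^m(x,y)Q^n(y,z)$. Three further properties follow from the definitions.

- One step of $X$ has $\rho$-length at most $\ln(2d)$.
- A ball of radius $r$ has at most $F\exp(r)$ nodes.
- From each node, some node is at distance at least $\ln(N/F)$.

Put $\eta:=4^{-106}$ and $r_0:=\ln(2d)+6\ln(12F/\eta)$. Call $r$ *admissible* if $r_0\le r\le\frac1{14}\ln(N/F)$. Define
$$\tau_r:=\min\{t:\rho(X_0,X_t)\ge r\},\qquad \Gamma_r:=\{x:\ \mathbb P_x(\tau_{14r}>2\tau_{r/2})\ge\eta\}.$$
A walk from $\Gamma_r$ has a definite chance of spending a definite fraction of its time at scale $r$. The next lemma converts this into a contribution to $F$.

**Lemma 7.** If $r$ is admissible and $x\in\Gamma_r$, then
$$\sum_{y:\ r/6\le\rho(x,y)<14r}M(x,y)\ge\eta/12.\qquad\triangle$$

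*Proof.* Start the chain at $x$ and write $\tau:=\tau_{14r}$. This time is almost surely finite and at least $14$. Put
$$J_y:=\sum_{t:\ \tau/2\le t<2\tau/3}\frac{\mathbf 1\{X_t=y,\ t\ge\tau_{r/2}\}}{\tau-t}.$$
If $\tau>2\tau_{r/2}$, then $\sum_yJ_y\ge(\tau/6-1)(2/\tau)\ge1/6$. Hence $\sum_y\mathbb E_xJ_y\ge\eta/6$. Only nodes with $\rho(x,y)<14r$ contribute.

For such a node $y$, let $s$ be the time that a chain from $y$ needs to reach distance $14r$ from $x$. The Markov property gives
$$\mathbb E_xJ_y=\sum_t\mathbb P_x(X_t=y,\ \tau_{r/2}\le t<\tau)\ \mathbb E_y\frac{\mathbf 1\{s\le t<2s\}}{s}\le\sup_t\mathbb P_x(X_t=y,\ \tau_{r/2}\le t).$$
This is at most $M(x,y)$. If $\rho(x,y)<r/6$, it is also at most $\exp(-r/3)$, because $\rho(X_{\tau_{r/2}},y)\ge r/3$. These near nodes contribute at most $F\exp(-r/6)\le\eta/12$ in total. ∎

It remains to find one node that lies in $\Gamma_r$ for many scales $r$. An *$r$-crossing* is a time interval during which the visited nodes form a set of $\rho$-diameter at least $r$. Set $\sigma_0:=0$, and let $\sigma_{k+1}$ be the first time $t$ for which $[\sigma_k,t]$ is an $r$-crossing.

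This greedy rule is optimal: if $[0,t]$ contains $k$ crossings with disjoint interiors, then $\sigma_k\le t$. For admissible $r$, every $\sigma_k$ has finite mean, and every greedy crossing has diameter less than $2r$.

For $S\subseteq\mathcal V$, define the survival rate per crossing by
$$\beta(S,r):=\limsup_{m\to\infty}\ \max_x\ \mathbb P_x(X_t\in S\text{ for all }t\le\sigma_m)^{1/m}.$$
For admissible $r$, we have $\beta(\mathcal V,r)=1$ and $\beta(\varnothing,r)=0$. A $424r$-crossing contains $212$ disjoint $r$-crossings, since each greedy crossing has diameter less than $2r$. When both scales are admissible, this gives
$$\beta(S,r)\ge\beta(S,424r)^{1/212}. \tag{17}$$

**Lemma 8.** If $r$ is admissible and $\beta(S,r)\ge1/2$, then $\beta(S\cap\Gamma_r,r)\ge\eta$. △

*Proof.* Let $S':=S\cap\Gamma_r$ and suppose that $\beta(S',r)<\eta$. We show that every long path in $S$ contains many unlikely events when read in one of its two directions.

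*Step 1: two unlikely events.* Let $\zeta$ be the first time the chain is outside $S'$. The function
$$U(x):=\sum_{k\ge0}\eta^{-k}\,\mathbb P_x(\sigma_k<\zeta)$$
is finite, and it is at least one on $S'$. Consider the following events, both determined by time $\sigma_7$.

- **(R1)** $\sigma_7\ge2\sigma_3$, and $X_t\notin\Gamma_r$ for some $t\le\sigma_2$.
- **(R2)** $U(X_t)\ge U(X_0)$ for some $t\in[\sigma_1,\sigma_2]$ with $t<\zeta$.

Each has probability at most $\eta$ from every starting node.

For (R1), restart the chain at the first time $t$ it is outside $\Gamma_r$. The third crossing contains a node at distance at least $r/2$ from $X_t$. The first seven crossings together have diameter less than $14r$. On (R1), the restarted chain therefore satisfies
$$\tau_{14r}>\sigma_7-t\ge2(\sigma_3-t)\ge2\tau_{r/2}.$$
This has conditional probability less than $\eta$, because $X_t\notin\Gamma_r$.

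For (R2), we may assume $X_0=x\in S'$. Let $t$ be the first time from $\sigma_1$ onward at which $U(X_t)\ge U(x)$. If $t<\zeta$ and $k$ further crossings are completed after $t$ and before $\zeta$, then $\sigma_{k+1}<\zeta$. Thus
$$U(x)\,\mathbb P_x(t<\zeta)\le\mathbb E_x[U(X_t);\,t<\zeta]\le\sum_{k\ge0}\eta^{-k}\mathbb P_x(\sigma_{k+1}<\zeta)\le\eta\,U(x).$$

*Step 2: reading a path in both directions.* Fix a path in $S$ stopped at $\sigma_m$. Apply the greedy rule backward from its endpoint, obtaining times $\sigma_m=\sigma'_m>\sigma'_{m-1}>\dots>\sigma'_0$. The two sequences interlace:
$$\sigma_k\le\sigma'_k<\sigma_{k+1}\qquad(0\le k<m). \tag{18}$$
The first inequality follows by downward induction. If the second failed, the path would contain $m+1$ crossings with disjoint interiors.

Call $k\le m-7$ *forward rare* if the path read forward from $\sigma_k$ satisfies (R1) or (R2). Call $k\ge7$ *backward rare* if the path read backward from $\sigma'_k$ does. We claim that, for $7\le k\le m-13$, some index in $\{k,\dots,k+6\}$ is rare in one direction.

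Suppose not. The intervals $[\sigma_k,\sigma_{k+3}]$ and $[\sigma'_{k+3},\sigma'_{k+6}]$ have disjoint interiors. By (18), both lie in $[\sigma_k,\sigma_{k+7}]$, and both lie in $[\sigma'_{k-1},\sigma'_{k+6}]$. There are two cases.

- If the first interval is no longer than the second, the duration condition in (R1) holds forward at $k$. The path must then stay in $\Gamma_r$ on $[\sigma_k,\sigma_{k+2}]$.
- Otherwise the duration condition holds backward at $k+6$. The path must then stay in $\Gamma_r$ on $[\sigma'_{k+4},\sigma'_{k+6}]$.

Thus, for $l=k$ or $l=k+5$, the path stays in $S'$ on $[\sigma_l,\sigma'_{l+1}]$. By (18), when this interval is read from either end, the other end falls between the first and second greedy times. Read it from an end at which $U$ is no larger than at the other. Then (R2) holds forward at $l$ or backward at $l+1$, a contradiction.

It follows that, for large $m$, one direction has at least $m/15$ rare indices. At least $m/105$ of these are congruent modulo $7$.

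*Step 3: summing over paths.* Rare events at congruent indices involve disjoint groups of crossings. By the strong Markov property and a union bound over index sets, the forward alternative has probability at most $2^m(2\eta)^{m/105}$.

For the backward alternative, give a path the weight $\prod_tQ(X_t,X_{t+1})$. This weight is invariant under reversal. Cut the path at $\sigma'_0$. By (18), the initial piece has diameter less than $r$. The total weight of all such pieces is $Z:=\sum_x\mathbb E_x\sigma_1<\infty$.

The reversal of the remaining piece is a path stopped at its own $m$th crossing, and it satisfies the forward alternative. These pieces have total weight at most $N2^m(2\eta)^{m/105}$. Therefore
$$\mathbb P_x(X_t\in S\text{ for all }t\le\sigma_m)\le(1+NZ)\,2^m(2\eta)^{m/105}.$$
Taking $m$th roots gives $\beta(S,r)\le2(2\eta)^{1/105}<1/2$, contrary to the hypothesis. ∎

**Theorem 2.** There is an absolute constant $c>0$ such that every connected graph with $N\ge2$ nodes and degrees at most $d$, where $d\ge2$, satisfies
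$$\Theta(\mathcal G)\ge c\ln(2+\log_dN).\qquad\triangle$$

*Proof.* Put $r_i:=424^ir_0$, and let $n$ be the number of admissible scales among them. Suppose first that $n\ge1$. Start from $\beta(\mathcal V,r_{n-1})=1$ and apply Lemma 8 and (17) alternately. Since $\eta^{1/212}=1/2$, downward induction gives
$$\beta\big(\Gamma_{r_i}\cap\dots\cap\Gamma_{r_{n-1}},\,r_i\big)\ge\eta\qquad(0\le i<n).$$
In particular, some node belongs to every $\Gamma_{r_i}$. The annuli of Lemma 7 around that node are disjoint, so $n\le12F/\eta$. This inequality also holds when $n=0$.

Since $r_n$ is not admissible,
$$\ln N<\ln F+14r_0\cdot424^{12F/\eta}\le\exp(CF)\ln d .$$
The claim follows from (16). ∎

### C. Networks That Attain the Bound

For $b\ge2$ and $m\ge1$, the butterfly $\mathcal B(b,m)$ has nodes $(i,\mathbf s)$, with level $i\in\{0,\dots,m\}$ and word $\mathbf s\in\{1,\dots,b\}^m$. The nodes $(i-1,\mathbf s)$ and $(i,\mathbf s')$ are adjacent when the two words agree outside position $i$. This graph is connected, has $(m+1)b^m$ nodes, and has degrees at most $2b$.

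The next proof uses the familiar lamplighter description of the walk on a butterfly. It also uses the factorization of birth–death passage times into exponentials, which goes back to Karlin, McGregor, and Keilson; see [10].

**Theorem 3.** There is an absolute constant $C$ such that $\Theta(\mathcal B(b,m))\le C\ln(2m)$ for all $b\ge2$ and $m\ge1$. △

*Proof.* Run the continuous-time walk with generator $-\mathsf L/b$ from any node. Its level moves to each adjacent level at rate one. Each move between levels $i-1$ and $i$ resamples letter $i$ uniformly.

Let $\mu_t$ be the joint law of the current level and the interval of visited levels. The law of the walk is the image of $\mu_t$ under a stochastic matrix that does not depend on $t$. It therefore suffices to bound the $\ell^1$ variation of $t\mapsto\mu_t$. Let $R_t$ be the number of edges in the visited interval. We need two facts, for $1\le r\le m$.

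*First, from any state, $R_t$ reaches $r$ in mean time at most $Cr^2$.* The level process is a simple random walk on $\mathbb Z$ folded with period $2(m+1)$. Any $2r+2$ consecutive integers fold onto at least $r+1$ levels. The unfolded walk reaches distance $2r+1$ in mean time $(2r+1)^2/2$.

*Second, given the state $\xi$ at which $R_t$ first equals $r$, the density $\alpha_\xi$ of that time has total variation at most $2\pi^2/r^2$ on $\mathbb R$.* By symmetry, suppose that $\xi$ consists of the interval $[l,l+r]$ and the level $l+r$. To reach $\xi$, the walk must visit $l$ before $l+r$, and then go from $l$ to $l+r$ without visiting $l-1$. Given $\xi$, the durations of these two phases are independent.

Let $A$ be the principal submatrix of the path Laplacian on $\{l,\dots,l+r-1\}$, with eigenvalues $0<\lambda_1\le\dots\le\lambda_r$. Since $A$ is tridiagonal, the Laplace transform of the second duration is proportional to
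$$[(sI+A)^{-1}]_{1r}=\frac1{\det(sI+A)}=\prod_{k=1}^r\frac1{s+\lambda_k}.$$
So this duration is a sum of independent exponential variables with rates $\lambda_k$. The diagonal entries of $A$ are at most $2$, which gives $\lambda_1\le2-2\cos(\pi/(r+1))\le\pi^2/r^2$. An exponential density of rate $\lambda_1$ has total variation $2\lambda_1$, and convolution with a probability measure does not increase it. This proves the second fact.

Now split $\mu_t$ according to the events $R_t=0$, $R_t=m$, and $r\le R_t<\min\{2r,m\}$, where $r<m$ runs over the powers of two. The part with $R_t=0$ has variation one.

Each intermediate part is an average over $\xi$ of convolutions $\alpha_\xi*q_\xi$. Here $q_\xi(t)$ is the law of the process started at $\xi$ and killed when $R_t$ reaches $\min\{2r,m\}$. By the two facts, the variation of each convolution is at most
$$\frac{2\pi^2}{r^2}\int_0^\infty\|q_\xi(t)\|_1\,dt\le C .$$

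The part with $R_t=m$ has the same form with $r=m$ and no killing. Let $q_\infty$ be the uniform law on the levels. Two independent level processes have met by the time one of them has visited every level. Coupling and the first fact thus give $\int_0^\infty\|q_\xi(t)-q_\infty\|_1\,dt\le Cm^2$. Hence $\alpha_\xi*(q_\xi-q_\infty)$ has variation at most $C$. The remaining term $q_\infty\int_0^t\alpha_\xi$ has variation one.

There are at most $3+\log_2m$ parts, and the theorem follows. ∎

**Corollary 1.** Let $d\ge4$ and $N\ge2$, and suppose Assumption 1 holds. Every connected graph with at least $N$ nodes and degrees at most $d$ satisfies, for every schedule,
$$\nu\ge c\,g_1\delta\ln(2+\log_dN).$$
Some butterfly with at least $N$ nodes and degrees at most $d$ satisfies, for every schedule,
$$\nu\le C\,g_2\delta\ln(2+\log_dN).$$
The ratio of these bounds depends only on $\gamma$, $h_1$, $k_a$, and $k_\theta$. △

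*Proof.* The first bound follows from Theorems 1 and 2. For the second, take $b:=\lfloor d/2\rfloor\ge d^{1/3}$ and $m:=\lceil\log_bN\rceil\le1+3\log_dN$, and apply Theorems 1 and 3. ∎

With these four parameters and $\delta>0$ fixed, the tolerance can stay bounded as the network grows only if the degree bound is at least a fixed power of the number of agents. Butterflies of bounded depth show that such a degree suffices.

## VI. Example

We compare butterflies with graphs designed for fast convergence. The following bound uses the concentration of the walk's distance on a tree, which also underlies cutoff on Ramanujan graphs [11].

**Lemma 9.** If $\mathcal G$ is $d$-regular with $d\ge3$ and has girth greater than $2R+1$, then $\Theta(\mathcal G)\ge c\sqrt R$ for an absolute constant $c>0$. △

*Proof.* Consider the rate-one walk on the infinite $d$-regular tree, and put $\mu:=1-2/d\ge1/3$. Its distance $D_t$ from the root is the sum of $\mu t$, a martingale of variance $t$, and $2/d$ times the time spent at the root. The total time at the root has mean at most $2$. By Doob's and Markov's inequalities, there is an absolute $C_0$ such that, with probability at least $3/4$,
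$$|D_t-\mu t|\le C_0\sqrt R\qquad\text{for all }t\le R/(2\mu).$$

For large $R$, this event keeps the walk within distance $R$, so the same estimate holds on $\mathcal G$. At times spaced $3C_0\sqrt R/\mu$ apart, the laws of the walk give mass at least $3/4$ to disjoint shells. Consecutive laws are thus at $\ell^1$ distance at least one, and there are at least $c\sqrt R$ of them. For bounded $R$, use $\Theta\ge1$. ∎

Take $d=6$ and fix protocol parameters satisfying Assumption 1. Lubotzky, Phillips, and Sarnak [12] construct arbitrarily large connected $6$-regular graphs with girth at least $c\ln N$ and Fiedler value at least $6-2\sqrt5$. This Fiedler value is asymptotically optimal among $6$-regular graphs. For $\mathcal B(3,m)$, functions of the level alone show that the Fiedler value is at most $3\pi^2/(m+1)^2$. Theorems 1–3 and Lemma 9 give the following comparison, valid for every schedule.

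| Network | Fiedler value | Tolerance $\nu/\delta$ |
|---|---|---|
| Ramanujan graphs of [12] | at least $6-2\sqrt5$ | at least of order $\sqrt{\ln N}$ |
| Butterflies $\mathcal B(3,m)$ | at most of order $(\ln N)^{-2}$ | of order $\ln\ln N$ |

The comparison is asymptotic. Our constants do not identify the size at which the butterfly becomes preferable.

## VII. Conclusion

Under Assumption 1, the heat length of the coupling graph determines the worst-case tolerance of ChronoSync up to constants, whatever the broadcast schedule. For a degree bound $d\ge4$, the best tolerance among networks with at least $N$ agents has order $\delta\ln(2+\log_dN)$, and butterflies attain it. A graph with a nearly optimal Fiedler value can be far from optimal for this purpose.

We have not determined the leading constant, or constructed optimal networks for $d=3$ or for every exact number of agents. The analysis also does not cover communication delays, packet losses, or estimators driven only by the local hardware clock.
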